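# Sections of Mixed Limits of Gaussian Markov Random Fields

Claude

*Autonomous unpublished manuscript*

We determine which mean square continuous stationary Gaussian fields on a torus are restrictions, to a coordinate subtorus, of mixed limits of translation invariant Gaussian Markov random fields. The neighborhood is fixed and finite, and the couplings may have either sign and depend on the mesh. If the limit retains all its Fourier modes, one obtains exactly the fields whose spectrum is bounded below by the reciprocal of a polynomial. Two extra dimensions always suffice for these, and one does not suffice for Matérn fields of irrational smoothness. If modes may disappear in the limit, the only conditions are that the spectrum be positive at zero and have a computable positive lower bound defined exactly on its support. The construction also shows that the criterion for sample continuity stated by Grenander and Sethuraman fails in every dimension greater than one.

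*Key words and phrases:* mixed limit theorems, hidden Markov random fields, Matérn fields, continued fractions, sample continuity.

## 1. INTRODUCTION

Place a real value at each site of the discrete torus $\mathbf Z_n^D$ and join each site to a fixed finite pattern of neighbors. Give the configuration a Gaussian density, with one coupling constant for each type of segment. A *mixed limit* of this prior arises when the graph grows and the couplings strengthen together. Grenander and Sethuraman (1994) described such limits as Gaussian fields on the continuous torus. Their examples show that signed couplings depending on $n$ produce new limits. We ask how large a class of fields can be reached in this way.

Viewed as a whole, a mixed limit is rigid. Its spectrum, where it is not zero, is the reciprocal of a polynomial. This agrees with the classical description of Gaussian Markov fields in Euclidean space (Rozanov, 1982). It is the reason why the Markov representation of Matérn fields by Lindgren *et al.* (2011) needs an integer exponent. Other exponents have been treated by approximation (Bolin and Kirchner, 2020) or by interactions of infinite range (De Nitti and Schweiger, 2023).

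More can be obtained by observing only a part of the configuration. We shall observe a *section*, that is, the restriction of the field to a $d$-dimensional coordinate subtorus. The remaining $D-d$ dimensions are called *hidden*.

There are several earlier results in this direction. Künsch *et al.* (1995) proved that hidden Markov fields are dense among essentially all finite-state stationary fields. Restricting a fractional Gaussian field to a hyperplane lowers its exponent by one half (Lodhia *et al.*, 2016). The extension method of Molchanov and Ostrovskii (1969) and Caffarelli and Silvestre (2007) represents fractional Laplacians exactly, using one hidden dimension along which the coefficients vary. Kwaśnicki and Mucha (2018) showed that this method yields precisely the complete Bernstein functions of the Laplacian.

We keep the coefficients constant and still obtain exact representations, with no assumption of isotropy, monotonicity or smoothness on the spectrum.

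Call a mixed limit non-degenerate if all its Fourier modes have positive variance. Theorem 3 shows that the sections of such limits are exactly the fields whose spectrum is summable and bounded below by the reciprocal of a polynomial. Two hidden dimensions are enough for all of them. Theorem 4 shows that two cannot be replaced by one. Theorem 5 classifies the sections of arbitrary mixed limits. There, apart from positivity at frequency zero, the only obstruction is one of computability.

Grenander and Sethuraman state in their Section 4 that a limit is continuous if and only if its spectrum is summable. Theorem 6 shows that this is false for every $D\ge2$. The elementary sufficient condition, that the square root of the spectrum be summable, cannot be relaxed by any factor tending to zero.

Our method is to create small denominators on the hidden torus and tune them one at a time through the continued fraction of a single coefficient. The effect of small denominators on constant coefficient operators on a torus is known from Greenfield and Wallach (1972). The idea of storing an arbitrary function in one real parameter appears in the universal formulae of Boshernitzan (1986).

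## 2. MIXED LIMITS AND THEIR SECTIONS

Let $M=\mathbf R/\mathbf Z$. A *spectrum* is an even, non-negative, summable function $f$ on $\mathbf Z^d$. We write $X_f$ for the centered Gaussian field on $M^d$ with covariance
$$\sum_k f(k)\exp(2\pi i\langle k,t-t'\rangle).$$
Every centered, mean square continuous, stationary Gaussian field on $M^d$ has this form.

Fix a finite neighborhood $N_0=M_0\cup(-M_0)$ in $\mathbf Z^D\setminus\{0\}$, a constant $q>0$, and real couplings $c_j(n)$, $j\in M_0$. Let $(Y_i,\ i\in\mathbf Z_n^D)$ have density proportional to
$$\exp\Big\{-\frac q2\sum_i y_i^2-\frac{n^2}2\sum_i\sum_{j\in M_0}c_j(n)(y_i-y_{i+j})^2\Big\}.\tag{2.1}$$
This is the model of Grenander and Sethuraman (1994, Section 4) with $\varepsilon=1/n$. The eigenvalues of its precision matrix are
$$\beta_k(n)=q+2n^2\sum_{j\in M_0}c_j(n)\Big(1-\cos\frac{2\pi\langle k,j\rangle}n\Big),\tag{2.2}$$
and we require them to be positive for large $n$.

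We take $n$ odd, so that trigonometric interpolation is unique. Let $X_n$ be the trigonometric polynomial on $M^D$, with frequencies in $\Lambda_n=\{k:\max_i|k_i|<n/2\}$, such that $X_n(i/n)=n^{D/2}Y_i$. Its spectrum is $1/\beta_k(n)$ on $\Lambda_n$.

Suppose that $\beta_k(n)\to\beta_k\in(0,\infty]$ for each $k$ and that $\sum_k1/\beta_k<\infty$. The field $X$ with spectrum $1/\beta_k$ is then called a *mixed limit*. It is *non-degenerate* if every $\beta_k$ is finite. Its *section* $\{X(t,0),\ t\in M^d\}$ has spectrum
$$f(k)=\sum_{l\in\mathbf Z^{D-d}}\frac1{\beta_{(k,l)}},\qquad k\in\mathbf Z^d.\tag{2.3}$$

Our negative results use only this definition. Our constructions also have the following property.

**(C)** The covariance of $X_n$ converges uniformly to that of $X$. If the section has a continuous version, then $X_n(\cdot,0)$ converges to it weakly in $C(M^d)$.

We first describe the mixed limits themselves. In the non-degenerate case, part (i) below is essentially the observation of de Boor and Ron (1990) that rescaled spaces of exponentials converge to spaces of polynomials.

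**THEOREM 1.** (i) *For every mixed limit there are a real polynomial $P$ and a polynomial $H$ with integer coefficients such that*
$$\beta_k=P(k)\ \text{ if } H(k)=0,\qquad \beta_k=\infty\ \text{ otherwise}.\tag{2.4}$$

(ii) *Let $P$ and $H$ be even real polynomials of degree at most $2r$, where $r\ge1$. Suppose that $P>0$ and $H\ge0$ on $\mathbf Z^D$, that $H(0)=0$, and that $\sum_k1/P(k)<\infty$. Then (2.4) defines a mixed limit with $N_0=\{j:0<\|j\|_1\le2r\}$. The couplings can be chosen so that $\beta_k(n)\ge P(k)$ on $\Lambda_n$ for all large $n$.*

*Proof.* (i) Put $v_k(\eta)=(\cos(\eta\langle k,j\rangle))_{j\in M_0\cup\{0\}}$. By (2.2), $\beta_k(n)$ is the inner product of $v_k(2\pi/n)$ with a vector that does not depend on $k$.

Let $Z=\{k:\beta_k<\infty\}$, which contains $0$. Let $\rho$ be the rank of $\{v_k,\ k\in Z\}$ over the meromorphic functions of $\eta$. Among the non-zero $\rho\times\rho$ minors of these vectors, choose one, $\Delta(\eta)$, whose order of vanishing $\nu$ at $\eta=0$ is least. Suppose it is formed from $v_{k^1},\dots,v_{k^\rho}$. Let $\Delta_i(k;\eta)$ be the same minor with $v_k$ in place of $v_{k^i}$.

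By Cramer's rule and the choice of $\nu$, every $k\in Z$ satisfies
$$\Delta\,v_k\equiv\sum_i\Delta_i(k;\cdot)\,v_{k^i},\qquad \Delta_i(k;\eta)=O(\eta^\nu)\ \text{ for all } i.\tag{2.5}$$
Conversely, if $k$ satisfies (2.5), then
$$\beta_k(n)=\sum_i\frac{\Delta_i(k;2\pi/n)}{\Delta(2\pi/n)}\beta_{k^i}(n)\to\sum_i\frac{[\eta^\nu]\Delta_i(k;\eta)}{[\eta^\nu]\Delta(\eta)}\beta_{k^i}=:P(k),$$
where $[\eta^\nu]$ denotes a Taylor coefficient. Hence $k\in Z$.

All Taylor coefficients occurring in (2.5) are polynomials in $k$ with rational coefficients. Thus $P$ is a polynomial. By Hilbert's basis theorem, $Z$ is the set of common integer zeros of finitely many integer polynomials. Take $H$ to be the sum of their squares.

(ii) Put $s_i=(n/2\pi)\sin(2\pi k_i/n)$ and $L_n(k)=\sum_in^2\sin^2(\pi k_i/n)$, and define
$$\beta_k(n)=P(s)+\sqrt n\,H(s)+n^{-1}L_n(k)^{r+1}.$$
This is an even trigonometric polynomial in $2\pi k/n$ with frequencies in $N_0\cup\{0\}$. It therefore has the form (2.2), with $q=P(0)$.

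Since $|s_i|\le|k_i|$ and $|s_i-k_i|\le7|k_i|^3/n^2$, there is a constant $C$ such that
$$|P(s)-P(k)|+\sqrt n\,|H(s)-H(k)|\le Cn^{-3/2}|k|^{2r+2},\qquad k\in\mathbf Z^D.$$
On $\Lambda_n$ we have $4|k|^2\le L_n(k)\le\pi^2|k|^2$. So for large $n$ the difference $\beta_k(n)-P(k)-\sqrt nH(k)$ is non-negative on $\Lambda_n$. It tends to zero for each fixed $k$. ∎

We shall use a standard comparison. Let $f\le g$ be spectra, and take $X_f$ and $X_{g-f}$ independent. The two fields $X_f\pm X_{g-f}$ have the law of $X_g$, and their average is $X_f$. Hence
$$\Pr(\|X_f\|>\lambda)\le2\Pr(\|X_g\|>\lambda),\tag{2.6}$$
where $\|\cdot\|$ is either the supremum norm or a modulus of continuity, taken over a countable dense set.

**COROLLARY 1.** *In Theorem 1(ii) the covariance of $X_n$ converges uniformly to that of $X$. Let $g(k)=\sum_l1/P(k,l)$. If $X_g$ has a continuous version, then $X_n(\cdot,0)$ converges weakly in $C(M^d)$ to the section of $X$.*

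*Proof.* The first statement follows by dominated convergence, and it gives the convergence of finite dimensional distributions. The spectrum of $X_n(\cdot,0)$ is at most $g$, so (2.6) gives tightness. ∎

## 3. A POLYNOMIAL WITH PRESCRIBED SUMS

For real $\theta$ and integers $e\ge0$, $a$, $b$, define
$$R_\theta(e,a,b)=1+u^4+a^2\,(a^{12}u^2-a^2-e)^2,\qquad u=\theta a-b.\tag{3.1}$$
This polynomial is at least $1$ and is even in $(a,b)$. For all $\theta$, $e$ and $a$,
$$\sum_bR_\theta(e,a,b)^{-1/2}\le1+\int_{-\infty}^\infty(1+x^4)^{-1/2}\,dx\le5.\tag{3.2}$$

For large $a$, the last term of (3.1) can be small only when $b/a$ is very close to $\theta$. We will use each convergent of $\theta$ to give a chosen weight to one chosen value of $e$.

We recall some facts from Khinchin (1964). The convergents $b_m/a_m$ of $\theta=[0;z_1,z_2,\dots]$ satisfy $(a_0,b_0)=(1,0)$, $a_1=z_1$, $a_{m+1}=z_{m+1}a_m+a_{m-1}$, and
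$$a_{m+1}<|\theta a_m-b_m|^{-1}<a_{m+1}+a_m.\tag{3.3}$$
By Legendre's theorem, if $a\ge1$ and $|\theta a-b|<1/(2a)$, then $(a,b)$ is a multiple of some $(a_m,b_m)$.

**LEMMA 1.** *Let $e_m\in\{0,\dots,m\}$ and $\sigma_m\in[0,1]$ be given for $m\ge1$. There is a number $\theta=[0;10,z_2,z_3,\dots]$ with the following properties. Each $z_{m+1}$ depends only on $(e_l,\sigma_l)_{l\le m}$, and $a_{m+1}\ge a_m^5/2$. Put $\sigma(e,a,b)=\sigma_m$ if $e=e_m$ and $(a,b)=\pm(a_m,b_m)$ for some $m\ge1$, and $\sigma(e,a,b)=0$ otherwise. Then for all integers $e\ge0$ and $A\ge\max(10,e)$,*
$$\sum_{|a|\ge A}\sum_b\big|R_\theta(e,a,b)^{-1/2}-\sigma(e,a,b)\big|\le\frac{50}A.\tag{3.4}$$

*Proof.* Suppose that $z_1,\dots,z_m$ have been chosen, and write $a=a_m\ge10^m$. Let $t\in[0,a/4]$ make $(1+t^2)^{-1/2}$ as close as possible to $\sigma_m$. The error is at most $4/a$. Put
$$y=e_m+t/a,\qquad T=a^6(a^2+y)^{-1/2}.$$
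Since $0\le y\le a$, we have $a^5/\sqrt2\le T\le a^5$. Let $z_{m+1}$ be the integer for which $T-a<a_{m+1}\le T$. It is positive, and $a^5/2\le a_{m+1}\le a^5$. This defines $\theta$.

We first estimate the term at $(a,b)=(a_m,b_m)$. By (3.3), the numbers $1/|u|$ and $T$ differ by less than $a$. Both are at least $a^5/2$. Therefore
$$|a^{12}u^2-a^2-y|=a^{12}|u^{2}-T^{-2}|\le a^{12}\cdot\frac{2a}{(a^5/2)^3}=\frac{16}{a^2}.$$
If $e\ne e_m$, it follows that $|a^{12}u^2-a^2-e|\ge1-1/4-16/100>1/2$. Hence $R_\theta^{-1/2}\le2/a$.

If $e=e_m$, then $a(a^{12}u^2-a^2-e)$ is within $16/a$ of $t$. The function $(1+|x|^2)^{-1/2}$ is 1-Lipschitz on $\mathbf R^2$, so
$$|R_\theta^{-1/2}-\sigma_m|\le u^2+16/a+4/a\le21/a.$$
Thus the pairs $(a_m,b_m)$ with $a_m\ge A$ contribute at most $22/A$ to (3.4).

Now let $a\ge A$, and suppose that $(a,b)$ is none of these pairs. We claim that $|u|\ge2a^{-5}$. If not, Legendre's theorem gives $(a,b)=j(a_m,b_m)$. When $m=0$ we get $|u|=\theta a>10/11$. When $m\ge1$ we must have $j\ge2$, and (3.3) gives
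$$|u|>\frac2{a_{m+1}+a_m}\ge a_m^{-5}\ge32a^{-5}.$$
Both cases are contradictory, which proves the claim.

It follows that $a^{12}u^2\ge4a^2\ge2(a^2+e)$, and so $R_\theta^{-1/2}\le2a^{-13}u^{-2}$. For fixed $a$, at most one $b$ has $|u|<1/2$, and it contributes at most $a^{-3}/2$. The other values of $b$ contribute at most $2\pi^2a^{-13}\le a^{-3}/2$. The sum over $a\ge A$ is at most $1/A$. Negative values of $a$ are handled by evenness. ∎

The terms away from the convergents depend on all of $\theta$, so they are not known at any finite stage of the construction. The next proof uses their continuity to obtain exact sums nevertheless.

**THEOREM 2.** *Let $h(0),h(1),\dots$ be any real numbers with $h(e)\ge200(1+e)$. Then there is a $\theta\in(0,1)$ such that*
$$\sum_{(a,b)\in\mathbf Z^2}\frac1{R_\theta(e,a,b)}=h(e)\qquad\text{for every } e\ge0.$$

*Proof.* Let $e_m$ be the exponent of $2$ in $m$. Then $\sum_{m:e_m=e}1/m=\infty$ for each $e$. For $\omega\in\{0,1\}^{\mathbf N}$, let $\theta(\omega)$ be given by Lemma 1 with $\sigma_m^2=\omega_m/m$. Define
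$$B_e(\omega)=\sum_{a,b}\Big(\frac1{R_{\theta(\omega)}(e,a,b)}-\sigma(e,a,b)^2\Big).$$
We have $|1/R_\theta-\sigma^2|\le2|R_\theta^{-1/2}-\sigma|$. By (3.2) and (3.4), the series converges absolutely, and its tail in $a$ is small uniformly in $\omega$. Taking $A=\max(10,e)$ gives
$$B_e(\omega)\le5(2A-1)+100/A\le h(e).\tag{3.5}$$

The map $\omega\mapsto\theta(\omega)$ is continuous for the product topology. For fixed $a$, the sum $\sum_b1/R_\theta$ is continuous in $\theta$, and $\sum_b\sigma^2$ depends on only finitely many $\omega_m$. Hence $B_e$ is continuous. By its definition,
$$\sum_{a,b}\frac1{R_{\theta(\omega)}(e,a,b)}=B_e(\omega)+2\sum_{m:e_m=e}\frac{\omega_m}m.\tag{3.6}$$

We choose the digits of $\omega$ in turn. Let $\Omega_m$ be the compact set of sequences beginning with the digits $\omega_1,\dots,\omega_m$ already chosen, and put
$$V_m(e)=\max_{\Omega_m}B_e+2\sum_{l\le m:\,e_l=e}\frac{\omega_l}l.$$
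Set $\omega_m=1$ if $V_{m-1}(e_m)+2/m\le h(e_m)$, and $\omega_m=0$ otherwise. By (3.5) and induction, $V_m(e)\le h(e)$ for all $m$ and $e$.

Since $B_e$ is continuous, $V_m(e)$ converges to (3.6), which is therefore at most $h(e)$. If it were smaller than $h(e)$, the rule would give $\omega_m=1$ for all large $m$ with $e_m=e$. Then (3.6) would be infinite, a contradiction. ∎

## 4. SECTIONS WITH TWO HIDDEN DIMENSIONS

We can now identify the sections of non-degenerate limits.

**THEOREM 3.** *For a spectrum $f$ on $\mathbf Z^d$, $d\ge1$, the following are equivalent.*

(a) *There are $c>0$ and an integer $S\ge0$ such that $f(k)\ge c(1+|k|^2)^{-S}$ for all $k$.*

(b) *$X_f$ is a section of a non-degenerate mixed limit.*

(c) *$X_f$ is a section of a non-degenerate mixed limit with two hidden dimensions.*

*The limit in (c) can be chosen to have property (C) and a neighborhood that depends only on $d$ and $S$.*

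*Proof.* Clearly (c) implies (b). Under (b), Theorem 1(i) and (2.3) give $f(k)\ge1/P(k,0)$, which implies (a).

Assume (a). The map $(x,y)\mapsto(x+y)^2+x$ is injective on pairs of non-negative integers. The numbers $k_i^2$ and $(k_i+k_j)^2$, $i<j$, determine $k$ up to sign. Combining them by repeated use of this map gives an even polynomial $E$, with non-negative integer values on $\mathbf Z^d$, such that $E(k)=E(k')$ only if $k'=\pm k$. Put
$$W(k)=\frac{200}c(1+|k|^2)^S(1+E(k)).$$

Since $f$ is even, we may define $h(E(k))=W(k)f(k)$. For $e$ outside the range of $E$, put $h(e)=200(1+e)$. Then $h$ satisfies the hypothesis of Theorem 2. With the resulting $\theta$, let
$$P(k,a,b)=W(k)\,R_\theta(E(k),a,b).\tag{4.1}$$
This polynomial is even and positive on $\mathbf Z^{d+2}$, and its degree is bounded in terms of $d$ and $S$. Moreover,
$$\sum_{a,b}\frac1{P(k,a,b)}=\frac{h(E(k))}{W(k)}=f(k).$$
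In particular $1/P$ is summable. Apply Theorem 1(ii) with $H=0$, and Corollary 1 with $g=f$. ∎

The next theorem shows that one hidden dimension is not enough, even if degenerate limits are allowed.

By a *Puiseux series* we mean a series $\sum_{j\le J}\gamma_jx^{j/N}$, with complex coefficients, that converges for large $x$. The modulus of a non-zero Puiseux series is $\asymp x^r$ for a rational number $r$, called its *order*. For large $x$, the roots in $a$ of a non-zero polynomial in $(x,a)$ are Puiseux series in $x$.

We use the following special case of the equidistribution theorem of Boshernitzan (1994). If $\phi$ is a real Puiseux series and $\phi-p$ is unbounded for every $p\in\mathbf Q[x]$, then the values of $\phi$ at the large integers are uniformly distributed modulo one.

**THEOREM 4.** *Let $X_f$ be a section of a mixed limit with at most one hidden dimension. If $f(x,0,\dots,0)=x^{-\gamma+o(1)}$ as $x\to\infty$ through the integers, then $\gamma$ is rational.*

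*Proof.* With no hidden dimension, $\gamma$ is an integer by Theorem 1(i). With one, restrict $P$ and $H$ to the plane of points $(x,0,\dots,0,a)$. Then
$$f(x):=f(x,0,\dots,0)=\sum_{a\in\mathbf Z:\,H(x,a)=0}\frac1{P(x,a)}.$$
It suffices to find an infinite set of $x$ along which $f(x)=x^{r+o(1)}$ with $r$ rational.

Suppose first that $H$ is not identically zero on this plane, and let $z_i(x)$ be its distinct roots in $a$. For infinitely many $x$, the roots that are integers have the same non-empty set of indices $I$. For these $x$,
$$f(x)=\sum_{i\in I}\frac1{P(x,z_i(x))}.$$
The terms are positive, and each has a rational order. This settles the first case.

Suppose next that $H\equiv0$ on the plane. Write
$$P(x,a)=\ell(x)\prod_{i=1}^\mu(a-z_i(x)).$$
Here $\mu\ge2$, because the sum over $a$ converges. Let $\delta_i(x)>0$ be the distance from $z_i(x)$ to $\mathbf Z$. We will find an infinite set $K$ along which $\delta_i(x)\asymp x^{r_i}$ for all $i$, with $r_i$ rational.

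Call $i$ *tame* if $\operatorname{Re}z_i-p_i$ is bounded for some $p_i\in\mathbf Q[x]$. We may take $p_i(0)=0$. Choose a positive integer $Q$ such that all these $p_i$ are integer valued on $Q\mathbf Z$. For tame $i$, let $n_i$ be an integer nearest to the limit of $\operatorname{Re}z_i-p_i$. Along $Q\mathbf N$ we have $\delta_i\asymp|z_i-p_i-n_i|$, which has a rational order.

If $i$ is not tame, then $\operatorname{Re}z_i$ is uniformly distributed modulo one along $Q\mathbf N$. So on a subset $K$ of $Q\mathbf N$ of relative lower density at least $1/2$, all these real parts are at distance at least $1/(4\mu)$ from $\mathbf Z$. On $K$ we have $\delta_i\asymp\max(1,|\operatorname{Im}z_i|)$ for such $i$. This set $K$ has the required property.

Define the decreasing functions
$$g_i(v)=\Big(|\ell|\prod_j\max(v,|z_i-z_j|)\Big)^{-1},$$
which satisfy $g_i(2v)\ge2^{-\mu}g_i(v)$. By the triangle inequality, $1/P(x,a)\ge2^{-\mu}g_i(|a-z_i|)$ for every $i$. If $z_i$ is a root nearest to $a$, then also $1/P(x,a)\le2^\mu g_i(|a-z_i|)$.

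If $a_i^*$ is an integer nearest to $z_i$, then $|a-z_i|$ is within a factor $2$ of $\max(|a-a_i^*|,\delta_i)$. Summing over $a$ gives
$$f(x)\asymp\sum_i\Big\{g_i(\delta_i)+\int_1^\infty g_i(\max(v,\delta_i))\,dv\Big\}.$$
Along $K$, each $g_i(\delta_i)$ is comparable to a rational power of $x$. Let $r_{ij}$ be the order of $z_i-z_j$, taken as $-\infty$ for the zero series. The substitution $v=x^\tau$ shows that the $i$th integral is comparable to
$$\log x\int_0^\infty x^{\phi_i(\tau)}\,d\tau,\qquad \phi_i(\tau)=\tau-\deg\ell-\sum_j\max(\tau,r_i,r_{ij}).$$
The function $\phi_i$ is piecewise linear with rational coefficients, and its final slope is $1-\mu<0$. Its maximum $m_i$ on $[0,\infty)$ is therefore rational, and the integral is $x^{m_i+o(1)}$. This settles the second case. ∎

**EXAMPLE 1.** The periodic Matérn field has spectrum $(\kappa^2+|k|^2)^{-\alpha}$, with $\kappa>0$ and $\alpha>d/2$. By Theorem 3 it is a section with two hidden dimensions for every $\alpha$. By Theorem 4, two is the least possible number when $\alpha$ is irrational.

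**EXAMPLE 2.** Take $d=1$, $E(k)=k^2$ and $c=S=1$. Then (4.1) becomes
$$P(k,a,b)=200(1+k^2)^2R_\theta(k^2,a,b),$$
a polynomial of degree $34$ with the single parameter $\theta$. As $\theta$ varies, the sections include every process on the circle whose spectrum is at least $1/(1+k^2)$. All of them come from the neighborhood $0<\|j\|_1\le34$ in $\mathbf Z^3$.

## 5. SECTIONS OF DEGENERATE LIMITS

Grenander and Sethuraman allow $\beta_k=\infty$. With this freedom the polynomial lower bound is no longer needed.

We use the theorem of Davis, Putnam, Robinson and Matiyasevich in its universal form (Matiyasevich, 1970; Davis, 1973). For each $d$ there are an integer $p$ and an integer polynomial $U$ such that every recursively enumerable subset of $\mathbf Z^{d}\times\mathbf Z$ equals
$$\{(k,y):U(\iota,k,y,x)=0\text{ for some }x\in\mathbf Z^p\}\tag{5.1}$$
for some integer $\iota$.

**THEOREM 5.** *For each $d\ge1$ there are a dimension $D$ and a finite neighborhood $N_0\subset\mathbf Z^D$ such that the following are equivalent for every spectrum $f$ on $\mathbf Z^d$.*

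(a) *$f(0)>0$, and there is a partial recursive function $G$ with positive integer values, defined exactly on $\{f>0\}$, such that $f\ge1/G$ on that set.*

(b) *$X_f$ is a section of some mixed limit.*

(c) *$X_f$ is a section of a mixed limit with neighborhood $N_0$ and property (C).*

*Proof.* Clearly (c) implies (b). Under (b) we have $f(0)\ge1/q$. Take $P$ and $H$ from Theorem 1(i), and choose positive integers $C$ and $S$ with $P(k,l)\le C(1+|k|^2+|l|^2)^S$. Given $k$, run through the integer vectors $l$ until $H(k,l)=0$, and return $C(1+|k|^2+|l|^2)^S$. This procedure stops exactly when $f(k)>0$, and it defines the function $G$ required in (a).

Assume (a), and represent the graph of $G$ in the form (5.1). Write $l=(y,x)$ and put
$$H(k,l)=(|k|^2+|l|^2)\,U(\iota,k,l)^2\,U(\iota,-k,-l)^2,\qquad Z_k=\{l:H(k,l)=0\}.$$
The polynomial $H$ is even and non-negative, and it vanishes at the origin. Since $f$ is even and $f(0)>0$, the set $Z_k$ is non-empty exactly when $f(k)>0$. If $l\in Z_k$ and $(k,l)\ne0$, then $|y|$ equals $G(k)$ or $G(-k)$. In that case
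$$f(k)\ge(1+|l|^2)^{-1}.\tag{5.2}$$

Let $L=d+p+3$ and $w(k,l)=\kappa(1+|k|^2+|l|^2)^{-L}$, so that $\sum\sqrt w<\infty$. Whenever (5.2) holds, $w(k,l)\le\kappa f(k)(1+|l|^2)^{1-L}$. Since also $f(0)>0$, we can choose $\kappa>0$ so small that
$$w_k:=\sum_{l\in Z_k}w(k,l)\le f(k)\qquad\text{for all }k.$$

Define $F(k,l)=w(k,l)f(k)/w_k$ for $l\in Z_k$, and $F(k,l)=w(k,l)$ otherwise. Then $F$ is a spectrum on $\mathbf Z^{d+p+1}$ and $F\ge w$. The construction (4.1) gives an even positive polynomial $P$ with
$$\sum_{a,b}\frac1{P(k,l,a,b)}=F(k,l).$$
The degrees of $P$ and $H$ are bounded in terms of $d$ alone. So Theorem 1(ii) gives a mixed limit in dimension $D=d+p+3$, with a neighborhood depending only on $d$. Its section has spectrum $\sum_{l\in Z_k}F(k,l)=f(k)$.

In Corollary 1 we now have $g=f+g_0$, where $0\le g_0(k)\le\sum_lw(k,l)$. Thus $\sum\sqrt{g_0}<\infty$, and $X_{g_0}$ has an absolutely convergent Fourier series. Hence $X_g$ has a continuous version whenever $X_f$ does. This proves (C). ∎

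**EXAMPLE 3.** The field with spectrum $\exp(-|k|^2)$ has analytic sample functions. By Theorem 3 it is not a section of any non-degenerate limit. It is a section of a degenerate one, since we may take $G(k)=3^{|k|^2}$.

## 6. CONTINUITY OF THE LIMIT

When $D=1$, every mixed limit has a continuous version. Indeed, by Theorem 1(i), either it has finitely many modes or $\beta_k$ is a polynomial of degree at least two. In the second case the increments have variance $O(|t-t'|)$, and Kolmogorov's criterion applies.

In any dimension, the condition $\sum\beta_k^{-1/2}<\infty$ gives an absolutely convergent Fourier series, and hence continuity. For general Gaussian Fourier series, lacunary examples show that a summable spectrum is not enough (Kahane, 1985). The next theorem shows that the same behavior occurs for couplings of fixed finite range.

**THEOREM 6.** *Let $D\ge2$, and let $\psi:[0,\infty)\to[0,1]$ be non-decreasing with $\psi(0+)=0$. There is a non-degenerate mixed limit $X$ on $M^D$ such that*
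$$\sum_k\frac1{\beta_k}<\infty,\qquad\sum_k\frac{\psi(1/\beta_k)}{\sqrt{\beta_k}}<\infty,\tag{6.1}$$
*and $X$ is almost surely unbounded on each given countable dense subset of $M^D$. In particular, $X$ has no continuous version.*

*Proof.* For $i\ge1$ choose an integer $N_i\ge2^i$ with $\psi(4/N_i^2)\le2^{-i}$. Let $(\sigma_m)$ consist of successive blocks of $N_i$ terms equal to $1/N_i$. Then
$$\sum\sigma_m=\infty,\qquad\sum\sigma_m^2<\infty,\qquad\sum\sigma_m\psi(4\sigma_m^2)<\infty.$$
Apply Lemma 1 with all $e_m=0$. Write $\rho=R_\theta(0,a,b)^{-1/2}$ and $\sigma=\sigma(0,a,b)$. By (3.2) and (3.4), $\sum_{a,b}|\rho-\sigma|<\infty$. Also
$$\rho^2\le2\sigma^2+2|\rho-\sigma|,\qquad\rho\,\psi(\rho^2)\le2\sigma\psi(4\sigma^2)+2|\rho-\sigma|.$$
The second inequality follows by considering $\rho\le2\sigma$ and $\rho>2\sigma$ separately. Consequently
$$\beta_{(k',a,b)}=(1+|k'|^2)^DR_\theta(0,a,b),\qquad k'\in\mathbf Z^{D-2},$$
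satisfies (6.1). By Theorem 1(ii) it defines a non-degenerate mixed limit $X$.

Let $k^m=(0,a_m,b_m)$. The part of $X$ with frequencies $\pm k^1,\dots,\pm k^N$ is
$$X^{(N)}(t)=\sum_{m\le N}\rho_m\xi_m\cos(2\pi\langle k^m,t\rangle+\varphi_m).$$
Here $\rho_m=\rho(a_m,b_m)$, and the $\xi_m$ are i.i.d. and positive. Since $\sum\rho_m=\infty$, we have $\sum\rho_m\xi_m=\infty$ almost surely.

The Riesz product $\prod_{m\le N}(1+\cos(2\pi\langle k^m,t\rangle+\varphi_m))$ is non-negative. Because $a_{m+1}\ge3a_m$, its integral is $1$, and its integral against $X^{(N)}$ is $\frac12\sum_{m\le N}\rho_m\xi_m$. Hence $\sup|X^{(N)}|\to\infty$ almost surely.

By (2.6), $X$ is unbounded on the given dense set with probability at least $1/2$. This is a tail event for the independent Fourier coefficients of $X$, so it has probability one. ∎

## 7. REMARKS

In Theorems 3 and 5 the full $D$-dimensional limit is mean square continuous, but we do not claim that its sample functions are continuous. Property (C) asserts convergence in the space of continuous functions only for the section.

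The constructions are not practical methods of pattern synthesis. The section depends on arbitrarily remote partial quotients of $\theta$, and we obtain no rate of convergence. What they show is that a fixed finite neighborhood and translation invariance place very little restriction on the observed part of a prior.

Theorem 4 leaves open which Matérn fields with rational, non-integer $\alpha$ are sections with one hidden dimension. We also do not know the least $D$ in Theorem 5.
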